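# Tight Size Bounds for Linear and Semidefinite Formulations of the Partial Latin Square Extension Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The assignment LP for the Partial Latin Square Extension (PLSE) problem of order $n$ has additive error $o(n^2)$, and the exponentially larger packing LP is equivalent to it. We show that, for every fixed $\varepsilon>0$, reducing the error below $n^{2-\varepsilon}$ requires size $2^{\Omega(n^2)}$. This holds unconditionally for every linear or semidefinite formulation in which the pre-assigned cells enter through the objective function. It is tight up to the constant in the exponent, since size $2^{O(n^2)}$ suffices for an exact LP. The same lower bound holds for branch and bound on the variables of the assignment LP.

**Keywords:** Latin square, extended formulation, integrality gap, semidefinite programming.

## 1 Problem statement.

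A *partial latin square* (PLS) of order $n$ assigns colors from $\{1,\dots,n\}$ to some cells of an $n\times n$ array, with no color repeated in a row or column. We identify a PLS $\Pi$ with its set of (row, column, color) triples. The PLSE problem asks for $OPT(\Pi)$, the largest size of a PLS containing $\Pi$. Colbourn [6] proved that deciding whether $OPT(\Pi)=n^2$ is NP-complete.

Kumar, Russell, and Sundaram [20] obtained a 2-approximation algorithm from the assignment LP. Gomes, Regis, and Shmoys [9] improved the ratio to $e/(e-1)$ by rounding a packing LP, which has a variable for each color and each matching of rows to columns. Local search later gave the ratios $3/2+\varepsilon$ [13] and $4/3+\varepsilon$ [7]. In additive terms, a theorem of Haxell and Rödl [14] on triangle packings shows that the assignment LP overestimates $OPT$ by only $o(n^2)$. Lower bounds on the gap of the analogous clique packing LP in general graphs appear in [2, 24].

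The packing LP has $2^{\Theta(n\log n)}$ variables, and yet it is equivalent to the assignment LP [9]. In this paper, we ask how large a formulation must be in order to be substantially more accurate. We consider all linear and semidefinite formulations whose constraints depend only on $n$. We show that error below $n^{2-\varepsilon}$ requires size $2^{\Omega(n^2)}$, which up to the constant in the exponent is the size of an exact formulation. Motivated by the use of the LP inside enumerative algorithms [10], we prove the same bound for branch and bound on the assignment variables.

Size lower bounds in this model were developed for constraint satisfaction problems in [5, 18, 21], and exponential bounds for semidefinite programs were recently obtained in [17, 25]. Our Theorem 3 belongs to that line of work, and we claim no priority for it. We give a short proof in the form that we need.

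Such bounds do not by themselves answer the question. The reduction of Holyer [15] and Colbourn [6] spends new rows on every constraint, so it yields at best $2^{\Omega(n)}$, which is less than the size of the packing LP. We must fit $\Omega(n^2)$ interacting constraints into $n$ rows, columns, and colors. Kowalik and Socała [19] achieved this density for list edge coloring, where individual triples can be forbidden. A PLS can forbid only pairs, and gadgets that share rows, columns, and colors then create many unintended triples.

Our main contribution is a way to control these triples. We represent rows, columns, and colors by lines, so that the intended triples are the concurrent ones. Every other available triple bounds a triangle of positive signed area, whereas the areas in any completion sum to zero. The gadgets can be wired together along area-preserving affine maps, and these maps suffice to build an expander. The argument is related in spirit to Behrend's use of convexity [3] and to additive certificates of uniqueness in discrete tomography [8].

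## 2 A general class of formulations.

The *defect graph* of $\Pi$ is the tripartite graph on the rows, columns, and colors whose edges are the pairs that occur in no triple of $\Pi$. Its triangles are the *available* triples. A *packing* is a set of edge-disjoint triangles. Extensions of $\Pi$ with $u$ empty cells correspond to packings of the defect graph that leave $3u$ edges uncovered.

A *formulation* $\mathcal F$ of order $n$ and *size* $R$ consists of an affine space $\mathcal A$ of symmetric $R\times R$ matrices and an affine map $Z\mapsto x(Z)\in\mathbb R^{n^3}$. We require that the incidence vector of every PLS of order $n$ equal $x(Z)$ for some positive semidefinite (PSD) matrix $Z\in\mathcal A$. The formulation gives the following upper bound on $OPT(\Pi)$:

$$\mathcal F(\Pi)=|\Pi|+\sup\Big\{\sum_{(i,j,k)\text{ available}}x_{ijk}(Z)\;:\;Z\in\mathcal A,\ Z\succeq0\Big\}.$$

The sum is the augmentation objective of [9, 20]. A linear program with $R$ nonnegative variables and any number of equations is the special case of diagonal matrices. The coefficients need not be efficiently computable.

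For example, the assignment LP requires $x\ge0$, and that each of the $3n^2$ *line sums* $\sum_i x_{ijk}$, $\sum_j x_{ijk}$, $\sum_k x_{ijk}$ be at most 1. Its bound $\mathcal F(\Pi)$ equals the usual one, obtained by fixing the variables of $\Pi$ to 1 and maximizing $\sum x_{ijk}$. The packing LP is a formulation in the same way.

**Theorem 1.** There is an absolute constant $C$ with the following property. Let $D\ge1$ and $n\ge C^D$ be integers, and let $\mathcal F$ be a formulation of order $n$ and size at most $2^{n^2/C^D}$. Then some PLS $\Pi$ of order $n$ satisfies

$$\mathcal F(\Pi)>n^2-1\qquad\text{and}\qquad OPT(\Pi)\le n^2-\frac{n^{2-2/D}}{C^D}.$$

Taking $D=\lceil3/\varepsilon\rceil$ shows that error below $n^{2-\varepsilon}$ requires size $2^{cn^2}$ for all large $n$, where $c>0$ depends only on $\varepsilon$. Taking $D=\lceil\sqrt{\log n}\,\rceil$ gives a constant $c'$ such that every formulation of size at most $2^{E}$ has error at least $E$, where $E=n^2/2^{c'\sqrt{\log n}}$ and $n$ is large.

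The error cannot be raised to $\Omega(n^2)$, by [14]. The size bound for fixed $D$ is also best possible, up to the constant in the exponent. To see this, form a network with a node $(k,A)$ for each $0\le k\le n$ and each set $A$ of cells. Join $(k-1,A)$ to $(k,A\cup A')$ for each matching $A'$ disjoint from $A$. The paths from $(0,\emptyset)$ to the last layer correspond to the partial latin squares. Hence the unit flows give an exact LP with at most $n2^{n^2}(n+1)^n$ variables.

We prove Theorem 1 in Sections 3–7. From now on, all constants, including those in $O(\cdot)$, are absolute.

## 3 A system of parity equations.

Fix integers $D,L\ge1$. A *site* is a point of $\{0,\dots,L-1\}^{2D}$, and $M=L^{2D}$ is the number of sites. We group the coordinates of $\mathbb R^{2D}$ into $D$ pairs, called *planes*.

The Margulis graph on $\mathbb Z_L^2$ is the 8-regular multigraph generated by the maps

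$$(a,b)\mapsto(a+2b,\,b),\quad(a+2b+1,\,b),\quad(a,\,b+2a),\quad(a,\,b+2a+1)$$

and their inverses. By the Gabber–Galil bound [16, Theorem 8.2], its nontrivial eigenvalues have absolute value at most $5\sqrt2<0.9\cdot8$.

Let $t$ be a sufficiently large constant. Choosing a word of length $t$ in these eight maps for each plane gives a list $\mathcal G$ of $d=8^{tD}$ permutations of the sites. The resulting graph is a tensor power of the $t$th power of the Margulis graph. By the expander mixing lemma [16], any sets $A,B$ of at most $h$ sites each satisfy

$$|\{(p,g):p\in A,\ g\in\mathcal G,\ gp\in B\}|\le dh^2/M+0.9^t\,dh.\tag{1}$$

Let $r=d/16$ and $\beta=2400^{-4}$. For each $g\in\mathcal G$, choose a 3-element set $\tau_g\subseteq\{1,\dots,r\}$ uniformly and independently. For $1\le s\le\beta r$, the probability that some $s$ of these sets cover at most $k=\lfloor7s/4\rfloor$ points is at most

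$$\binom{16r}{s}\binom rk\Big(\frac kr\Big)^{3s}\le\big(800\,(s/r)^{1/4}\big)^s\le3^{-s}.$$

We may therefore fix the sets so that this happens for no such $s$. Then, for any $s\le\beta r$ of the sets, at least $2(7s/4)-3s=s/2$ points lie in exactly one of them.

We combine these sets with the expander in the manner of [1]. At each site, place a left *cloud* and a right cloud, each consisting of $r$ variables with values in $\{\pm1\}$. For each pair $e=(p,g)$, introduce an equation $\prod_{i\in e}z_i=b_e$. Its six variables are those indexed by $\tau_g$ in the left cloud at $p$ and in the right cloud at $gp$.

There are $N=2rM$ variables and $m=dM=8N$ equations. Each cloud meets exactly one equation for each $g$, so each variable occurs in at most $d$ equations. Let $\operatorname{viol}(z)$ be the number of equations violated by $z$, and write $z^S=\prod_{i\in S}z_i$.

**Theorem 2.** There are a constant $\delta>0$ and signs $b_e$ such that:

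(a) $\operatorname{viol}(z)\ge m/4$ for every $z$;

(b) some linear functional $\tilde E$ on the functions $\{\pm1\}^N\to\mathbb R$ satisfies $\tilde E[1]=1$, $|\tilde E[z^S]|\le1$ for all $S$, $\tilde E[z^e]=b_e$ for every equation $e$, and $\tilde E[f^2]\ge0$ whenever $\deg f\le\delta N$.

**Proof.** For random signs, Hoeffding's inequality shows that (a) fails with probability at most $2^N\exp(-m/8)<1$. Fix signs for which it holds.

Let $\delta=\beta^2/3072$, and take $t$ large enough that $0.9^t\le\beta/64$ and $\delta N\ge6$. For a set $J$ of equations, let $\partial J$ be the set of variables that occur in an odd number of them. We claim that

$$|\partial J|\ge|J|/4\qquad\text{whenever }|J|\le24\delta N=\beta^2m/1024.\tag{2}$$

Call a cloud heavy if it meets more than $\beta r$ equations of $J$. On each side, at most $16|J|/(\beta d)$ clouds are heavy. By (1), at most $|J|/2$ equations meet two heavy clouds. A cloud that meets $s\le\beta r$ equations of $J$ contains at least $s/2$ variables of $\partial J$. Summing over these clouds gives (2).

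The rest is the construction of Grigoriev [12] and Schoenebeck [23]. Call $S$ *derivable* if $|S|\le2\delta N$ and $S=\partial J$ for some $J$ with $|J|\le24\delta N$. By (2), we then have $|J|\le8\delta N$. Applying (2) to a symmetric difference shows that $J$ is unique. Set $\tilde E[z^S]=\prod_{e\in J}b_e$ if $S$ is derivable, and $\tilde E[z^S]=0$ otherwise.

Only the last property in (b) remains to be checked. If $S$ and $T$ are derivable and $|S\triangle T|\le2\delta N$, then $S\triangle T$ is derivable and the signs multiply. Hence, on sets of size at most $\delta N$, having a derivable symmetric difference is an equivalence relation. The matrix $(\tilde E[z^Sz^T])$ indexed by these sets is block diagonal. In the class of $S_0$, its entries are $\tilde E[z^{S\triangle S_0}]\,\tilde E[z^{T\triangle S_0}]$, so each block is PSD. $\square$

## 4 From small formulations to sums of squares.

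Fix an integer $\lambda$ with $\lambda^\delta\ge16$, and let $q=\lambda^4$ and $Y=\{\pm1\}^q$. A *labeling* is an element $y\in Y^N$, and a *selector* is an element $\alpha\in\{1,\dots,q\}^N$. Together they determine the assignment $y_\alpha=(y_{1,\alpha_1},\dots,y_{N,\alpha_N})$. This is the pattern matrix setting of [18, 21], with blocks of constant size. We write $\|\cdot\|$ for the Frobenius norm.

**Theorem 3.** Let $Q:\{\pm1\}^N\to[0,H]$. Suppose that there are PSD matrices $U(\alpha)$ and $W(y)$ of order $R$ such that $Q(y_\alpha)=\operatorname{Tr}(U(\alpha)W(y))$ for all $\alpha$ and $y$. Then the functional of Theorem 2 satisfies $\tilde E[Q]\ge-RH2^{-N}$.

**Proof.** We first rescale, in the spirit of [4]. Restrict all matrices to the span of the ranges of the $U(\alpha)$. Let $\bar U$ maximize the determinant over the convex hull of the $U(\alpha)$. Replacing $U$ by $\bar U^{-1/2}U\bar U^{-1/2}$ and $W$ by $\bar U^{1/2}W\bar U^{1/2}$, we may assume that $\bar U=I$. Optimality gives $\operatorname{Tr}(U(\alpha)-I)\le0$, and $\operatorname{Tr}W(y)$ is an average of values of $Q$. Hence $\|U(\alpha)\|\le R$ and $\|W(y)\|\le H$.

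Next consider any function $F$ from $Y$ to PSD matrices, with mean $\bar F$. Fix $j\le q$, and let $F_+$ and $F_-$ be the means of $F$ given that the $j$th coordinate is $+1$ and $-1$, respectively. Put

$$\hat F_j=\frac{F_+-F_-}2,\qquad P=\frac{\sqrt{F_+}+\sqrt{F_-}}2,\qquad B=\frac{\sqrt{F_+}-\sqrt{F_-}}2.$$

Then $F_\pm=(P\pm B)^2$, $\bar F=P^2+B^2$, and $\hat F_j=PB+BP$. The matrix $F^{(j)}=[\,P\ \ \lambda B\,]^T[\,P\ \ \lambda B\,]$ is PSD, has twice the order of $F$, and satisfies

$$F_\pm=[\,I\ \ \pm\lambda^{-1}I\,]\;F^{(j)}\;[\,I\ \ \pm\lambda^{-1}I\,]^T.\tag{3}$$

We bound its norm by an argument of Powers and Størmer [22]. In an orthonormal eigenbasis of $B$, the diagonal entries of $\hat F_j$ are $2B_{kk}P_{kk}$. Since $P\pm B\succeq0$, we have $P_{kk}\ge|B_{kk}|$, and so $\|\hat F_j\|\ge2\|B^2\|$. Therefore

$$\|F^{(j)}\|=\|P^2+\lambda^2B^2\|\le\|\bar F\|+\tfrac12\lambda^2\|\hat F_j\|.$$

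Since $q=\lambda^4$, Bessel's inequality gives

$$\frac1q\sum_{j=1}^q\|F^{(j)}\|^2\le2\|\bar F\|^2+\frac12\sum_{j=1}^q\|\hat F_j\|^2\le2\,E\|F\|^2.\tag{4}$$

Apply this operation to $W$ as a function of $y_1$, separately for each value of $(y_2,\dots,y_N)$. By (4), some single choice $j=\alpha_1$ at most doubles the mean squared norm. The result is a PSD-valued function of $(y_2,\dots,y_N)$, so we may repeat the operation on $y_2$, and so on.

We end with a selector $\alpha$ and one PSD matrix $W^*$ with $\|W^*\|\le2^{N/2}H$. Its blocks $W^*_{ST}$ are indexed by pairs of subsets of $\{1,\dots,N\}$. Since (3) is linear in $F^{(j)}$, it commutes with the later averages, and hence

$$E[\,W(y)\mid y_\alpha=z\,]=\sum_{S,T}\lambda^{-|S|-|T|}z^Sz^T\,W^*_{ST}.$$

Taking the trace against $U(\alpha)$ gives

$$Q(z)=\sum_{S,T}\lambda^{-|S|-|T|}c_{ST}\,z^Sz^T,\qquad\text{where }c_{ST}=\operatorname{Tr}(U(\alpha)W^*_{ST}).$$

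The matrix $(c_{ST})$ is PSD, and $|c_{ST}|\le2^{N/2}RH$. The terms with $|S|,|T|\le\delta N$ thus form a sum of squares of polynomials of degree at most $\delta N$, on which $\tilde E$ is nonnegative. The remaining terms contribute at most $4^N\lambda^{-\delta N}2^{N/2}RH\le RH2^{-N}$ in absolute value. $\square$

## 5 Encoding the equations with triangles.

We first express labelings as exact covers. Introduce an *element* for each variable $i$, each equation $e$, and each triple $(e,i,a)$ with $i\in e$ and $a\in Y$. For $a\in Y$ and $\sigma\in Y^e$, introduce the *sets*

$$X(i,a)=\{i\}\cup\{(e,i,a):e\ni i\},\qquad X(e,\sigma)=\{e\}\cup\{(e,i,a):i\in e,\ a\ne\sigma_i\}.$$

Each $X(e,\sigma)$ has the same constant size $\kappa=1+6(|Y|-1)$. For every labeling $y$, the sets $X(i,y_i)$ and $X(e,y|_e)$ partition the elements.

Our graphs have three vertex classes, indexed modulo 3, and each edge is directed from class $j$ to class $j+1$. A graph is *balanced* if in-degree equals out-degree at every vertex. We use three balanced components.

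A *hexagon* is a directed cycle $v_0,\dots,v_5$, with $v_j$ in class $j$ modulo 3.

A *band* joins a near hexagon $(v_j)$ to a far hexagon $(v'_j)$ by the twelve edges $v_j\to v'_{j+1}$ and $v'_{j+2}\to v_j$, with indices modulo 6. It creates six *near* triangles $v_jv_{j+1}v'_{j+2}$ and six *far* triangles $v_jv'_{j+1}v'_{j+2}$. These alternate around a cycle, in which consecutive triangles share a band edge. A packing of them that covers the band therefore consists of all the near triangles or all the far triangles. It covers the corresponding hexagon and no edge of the other.

A *hub* with $k$ ports is a version of Holyer's gadget [15]. Start with the vertex set $\mathbb Z_{12k}\times\mathbb Z_{12}$, where $(a,b)$ has class $a+b$. Join each $v$ to $v+(1,0)$, $v+(0,1)$, and $v-(1,1)$. This triangulates a torus. Every edge lies in one *white* triangle $\{v,v+(1,0),v+(1,1)\}$ and one *black* triangle $\{v,v+(0,1),v+(1,1)\}$, and there are no other triangles.

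Now delete the edges of the white triangles at $v=(12j,0)$, for $0\le j<k$. Each deletion destroys three black triangles, whose six remaining edges form an induced hexagon, called a *port*. The surviving white triangles partition all edges of the hub, and the surviving black triangles partition the edges outside the ports. The surviving triangles form a torus with $k$ disjoint holes, so they are connected through shared edges. Hence a packing of them that covers the edges outside the ports consists of all the white triangles or all the black ones.

We build a graph $\Gamma$ as follows. Take one hexagon for each element, and a hub with $|X|$ ports for each set $X$. Join these ports to the hexagons of the elements of $X$ by *wires*. A wire is a chain of $4t$ bands through $4t-1$ new hexagons, with the near side of each band toward the hub. The hub and its wires form the *gadget* of $X$. The edges of the element hexagons belong to no gadget.

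Call the hubs, the intermediate hexagons, and the element hexagons *blocks*. Two blocks are joined by at most one band, and no three blocks are pairwise joined. It follows that

$$\text{every triangle lies in a hub or is a near or far triangle of a band.}\tag{5}$$

Suppose that a packing covers all edges of the gadget of $X$. Following each wire outward from the hub, we find two possibilities. The gadget is *on* if the packing uses its white and far triangles, which also cover the hexagons of all elements of $X$. It is *off* if the packing uses its black and near triangles, which cover no edge of those hexagons.

For a selector $\alpha$, obtain $\Gamma_\alpha$ from $\Gamma$ by deleting the edges of the gadget of $X(e,\sigma)$ whenever $\prod_{i\in e}\sigma_{i,\alpha_i}\ne b_e$. This graph is a union of whole blocks and bands, so it is balanced.

**Theorem 4.** (a) For each labeling $y$, there is a packing $\Lambda_y$ of $\Gamma$ such that, for every $\alpha$, the triangles of $\Lambda_y$ contained in $\Gamma_\alpha$ leave exactly $6\kappa\operatorname{viol}(y_\alpha)$ edges of $\Gamma_\alpha$ uncovered.

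(b) Every packing of $\Gamma_\alpha$ leaves at least $M/4$ edges uncovered.

**Proof.** For (a), turn on the gadgets of the sets $X(i,y_i)$ and $X(e,y|_e)$, and turn off all others. This covers every edge of $\Gamma$. In $\Gamma_\alpha$ we lose precisely the triangles of the deleted gadgets. The edges left uncovered are those of the $\kappa$ element hexagons of $X(e,y|_e)$, for each equation $e$ violated by $y_\alpha$.

For (b), charge an uncovered edge to the variable $i$ if it lies in the hexagon of $i$ or in the gadget of some $X(i,a)$. Charge it to the equation $e$ if it lies in the hexagon of $e$ or of some $(e,i,a)$, or in the gadget of some $X(e,\sigma)$.

If nothing is charged to $i$, then exactly one $X(i,a)$ is on, and we set $y_i=a$. Choose the other labels arbitrarily. Suppose that nothing is charged to $e$ or to its variables. Then exactly one undeleted $X(e,\sigma)$ is on. It is disjoint from $X(i,y_i)$ for each $i\in e$, so $\sigma=y|_e$, and $y_\alpha$ satisfies $e$.

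Each uncovered edge thus accounts for at most $d$ violated equations. By Theorem 2(a), at least $dM/4$ equations are violated. $\square$

## 6 Folding the graph.

The graph $\Gamma$ has more than $L^{2D}$ vertices. We now reduce this number to roughly its square root.

**Theorem 5.** There is a constant $K$ such that, by identifying vertices of the same class, we can turn $\Gamma$ into a graph $G$ with at most $(KL)^D/2$ vertices and the following properties.

(a) No two edges are identified.

(b) For every $\alpha$, if the image $G_\alpha$ of $\Gamma_\alpha$ has a packing that leaves $u$ edges uncovered, then $\Gamma_\alpha$ has one that leaves at most $KDL^2u$ edges uncovered.

**Proof.** *Positions.* A variable has the site of its cloud, and the equation $(p,g)$ has site $p$. Give $X(i,a)$ the site of $i$, and give $X(e,\sigma)$ and $(e,i,a)$ the site of $e$. These sites are the *positions* of the hubs and the element hexagons. Every wire then runs either from a site to itself or from $gp$ to $p$, for some $g\in\mathcal G$.

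A *step* is a map $\varphi(p)=Ap+c$ of $\mathbb R^{2D}$, where $c$ is an integer vector with entries in $[-3L,3L]$, and $A$ acts on each plane by one of

$$I,\qquad\begin{pmatrix}1&\pm1/2\\0&1\end{pmatrix},\qquad\begin{pmatrix}1&0\\\pm1/2&1\end{pmatrix}.$$

Each Margulis map consists of four equal half-shears followed by a translation. The translation includes the reduction modulo $L$, and takes at most three values for each map.

We can therefore assign a step to each of the $4t$ bands of a wire, and a position to each intermediate hexagon, so that each step carries the near position to the far position. For the wires that stay at one site, we use identity steps. All positions have half-integer coordinates in $[-3L,3L]$. At most $24^{tD}+1\le d^2$ different sequences of steps occur.

*Names.* The *name* of a variable is its side and its index in its cloud, and the name of the equation $(p,g)$ is $g$. Elements and sets are named by replacing the variables and equations in their notation by their names. Objects with the same name have different sites. Sets with the same name have the same size, and so have identical hubs.

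The name of a wire records the names of its set and its element, the port it uses, and its sequence of steps. Bands and intermediate hexagons are named by the name of their wire and their place along it. Since steps are injective, a block is determined by its name and position. Likewise, a band is determined by its name and its far position.

Identify all blocks with the same name, and all bands with the same name, to obtain a graph $\Gamma^\circ$ with $d^{O(1)}$ vertices. Its wires still have $4t$ bands each and are internally disjoint. Hence (5) also holds in $\Gamma^\circ$.

*The identification.* Let $\theta_0=(1,0)$, $\theta_1=(0,1)$, and $\theta_2=(-1,-1)$, so that $\det(\theta_j,\theta_{j+1})=1$ for all $j$ modulo 3. Applying a half-shear to one argument changes this determinant by at most $1/2$. Thus each of the $2\times2$ matrices $A$ above satisfies

$$\det(A\theta_j,\theta_{j+1})>0,\qquad\det(\theta_j,A\theta_{j+1})>0,\qquad\det(A\theta_j,A\theta_{j+1})>0.\tag{6}$$

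To a vertex $v$ of class $j$ in a block at position $p$, assign the *flat*

$$F_v=\{p+(s_1\theta_j,\dots,s_D\theta_j):s_1,\dots,s_D\in\mathbb R\}.$$

This is a product of $D$ lines, one in each plane. Obtain $G$ by identifying vertices that have the same image in $\Gamma^\circ$ and the same flat.

The line with direction $\theta_j$ through a point $p'$ of a plane is determined by $\det(\theta_j,p')$. Here this is a half-integer in $[-6L,6L]$. So $G$ has at most $d^{O(1)}(25L)^D$ vertices, which is at most $(KL)^D/2$ for a suitable $K$.

The flats at the two ends of a block edge meet only in the position of the block. For an edge of a band with step $\varphi$, near end $v$, and far end $w$, (6) shows that $\varphi(F_v)$ and $F_w$ meet only in the far position. In both cases, the image of the edge in $G$ determines the name and position of its block or band, and hence the edge itself. This proves (a), and we now regard $G$ and $\Gamma$ as having the same edges.

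*Weights.* For $p,p'\in\mathbb R^{2D}$, let $\omega(p,p')$ be the sum of their determinants in the $D$ planes. This alternating bilinear form is preserved by the linear part of every step. For each vertex $v$ of $G$, let $o_v\in F_v$ be the position of one of its preimages. Give an edge $f=(v\to w)$ of a block at position $p_f$ the weight

$$\operatorname{wt}(f)=\omega(o_v-o_w,\,p_f).\tag{7}$$

Next fix a band of $\Gamma^\circ$, with step $\varphi(p)=Ap+c$. Consider all vertices and edges of $G$ that lie over this band and its two hexagons. We express their data in the coordinates of the far side:

- On the near hexagon, put $F'_v=\varphi(F_v)$, $o'_v=\varphi(o_v)$, $p'_f=\varphi(p_f)$, and $h(v)=\omega(Ao_v,c)$.
- On the far hexagon, put $F'_v=F_v$, $o'_v=o_v$, $p'_f=p_f$, and $h(v)=0$.
- For a band edge $f$, let $p'_f$ be the far position of its band.

In all cases, $p'_f$ lies in the flats $F'$ of both ends of $f$. Give a band edge $f=(v\to w)$ the weight

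$$\operatorname{wt}(f)=\omega(o'_v-o'_w,\,p'_f)-h(v)+h(w).\tag{8}$$

Equation (8) also holds for the edges over the two hexagons. This is immediate on the far side. On the near side, it follows from (7) and the identity

$$\omega\big(A(o_v-o_w),\,Ap_f+c\big)=\omega(o_v-o_w,\,p_f)+h(v)-h(w).$$

All weights have absolute value $O(DL^2)$. Each block and each band of $\Gamma$ is balanced, and all its edges have the same point $p_f$ or $p'_f$. Its weights therefore sum to zero. Hence *the total weight of $G_\alpha$ is zero*.

*The weight of a triangle.* Let $v_1\to v_2\to v_3\to v_1$ be a triangle of $G$. By (5) for $\Gamma^\circ$, it lies over a single hub, or over a single band with its hexagons. Use (7) in the first case. In the second case, use (8) and drop the primes; the terms involving $h$ cancel.

Let $p_j$ be the point of the edge leaving $v_j$, with indices modulo 3. The points $o_{v_j}$, $p_{j-1}$, and $p_j$ lie in one flat, so $\omega(o_{v_j}-p_{j-1},\,p_j-p_{j-1})=0$. The weight of the triangle is therefore

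$$\sum_{j=1}^3\omega(o_{v_j},\,p_j-p_{j-1})=\sum_{j=1}^3\omega(p_{j-1},p_j)=\omega(p_1-p_3,\,p_2-p_1).\tag{9}$$

This is twice the sum of the signed areas of $p_1p_2p_3$ in the $D$ planes.

Fix one plane. Let $\eta_j$ be the direction in this plane of the flat of $v_j$, which is one of the vectors $\theta$ or $A\theta$, and write $p_j-p_{j-1}=s_j\eta_j$ there. By (6), $\det(\eta_j,\eta_{j+1})>0$ for each $j$. Since $\sum_js_j\eta_j=0$, we have

$$s_1\det(\eta_3,\eta_1)=s_2\det(\eta_2,\eta_3).$$

So $s_1$ and $s_2$ have the same sign. The plane contributes $s_1s_2\det(\eta_1,\eta_2)$ to (9), which is positive unless the three points coincide in this plane.

It follows that every triangle of $G$ has nonnegative weight, and that weight zero forces $p_1=p_2=p_3$. In that case, names and positions show that the three edges come from a single hub of $\Gamma$, or from a single band and one of its own hexagons. Such a piece maps injectively into $\Gamma^\circ$, so the edges form a triangle of $\Gamma$. Every other triangle of $G$ has weight at least $1/16$, because all coordinates of the points $p_j$ are multiples of $1/4$.

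Finally, take a packing of $G_\alpha$ that leaves $u$ edges uncovered. Since $G_\alpha$ has total weight zero, the triangles of the packing have total weight $O(DL^2u)$. So only $O(DL^2u)$ of them fail to be triangles of $\Gamma_\alpha$. Discarding these proves (b). $\square$

## 7 Constructing the partial latin squares.

We need Colbourn's observation [6] that a balanced tripartite graph with at most $\nu$ vertices in each class is, up to isolated vertices, the defect graph of a PLS of any order $n\ge2\nu$. We recall the construction. Number the vertices of each class within $\{1,\dots,\nu\}$.

(1) In the upper left $\nu\times\nu$ corner, fill the cells that are not edges of the graph, using a latin square on the colors $\nu+1,\dots,2\nu$.

(2) Join each of the first $\nu$ rows to every color that it has not used and to which it is not adjacent in the graph. By balance, each row has degree $n-\nu$, and each color has degree at most $\nu\le n-\nu$. By König's edge-coloring theorem, this bipartite graph splits into $n-\nu$ matchings. Use them to fill the remaining columns of these rows.

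(3) Join each column to every color that it has not used and to which it is not adjacent in the graph. By balance at the columns and the colors, this bipartite graph is $(n-\nu)$-regular. Split it into perfect matchings, and use them to fill the remaining rows.

**Proof of Theorem 1.** Let $C$ be a sufficiently large constant, and put $L=\lfloor n^{1/D}/K\rfloor$. Since $n\ge C^D$, the integer $L$ is large and $L\ge n^{1/D}/(2K)$. In particular,

$$N\ge M\ge n^2/(2K)^{2D}.\tag{10}$$

The graph $G$ has at most $n/2$ vertices. Number them as rows, columns, and colors, independently of $\alpha$. Each $G_\alpha$ is balanced, so it is the defect graph of a PLS $\Pi_\alpha$ of order $n$. By Theorems 4(b) and 5(b),

$$n^2-OPT(\Pi_\alpha)\ge\frac{M}{12KDL^2}\ge\frac{n^{2-2/D}}{C^D}\qquad\text{for every }\alpha.\tag{11}$$

Suppose that $\mathcal F$ has size $R$ and that $\mathcal F(\Pi_\alpha)\le n^2-1$ for every $\alpha$. We apply the usual factorization argument [11]. After restricting to the span of the ranges of the feasible matrices, the program is strictly feasible. Semidefinite duality then gives $U_\alpha\succeq0$ and $u_\alpha\ge0$ such that every feasible $Z$ satisfies

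$$n^2-1-|\Pi_\alpha|-\sum_{(i,j,k)\text{ available for }\Pi_\alpha}x_{ijk}(Z)=\operatorname{Tr}(U_\alpha Z)+u_\alpha.$$

By Theorem 5(a), the image of $\Lambda_y$ in $G$ is a PLS of order $n$. Let $Z_y$ be a feasible matrix that represents it. By Theorem 4(a), substituting $Z_y$ gives

$$2\kappa\operatorname{viol}(y_\alpha)-1=\operatorname{Tr}(U_\alpha Z_y)+u_\alpha.$$

The right side is the trace of a product of PSD matrices of order at most $R+1$, namely $\operatorname{diag}(U_\alpha,u_\alpha)$ and $\operatorname{diag}(Z_y,1)$.

Apply Theorem 3 to $Q=2\kappa\operatorname{viol}-1$, with $H=2\kappa m=16\kappa N$. Theorem 2(b) gives $\tilde E[\operatorname{viol}]=0$, so $\tilde E[Q]=-1$. Hence

$$R+1\ge\frac{2^N}{16\kappa N}.$$

Since $N$ is large, (10) yields $R>2^{N/2}\ge2^{n^2/C^D}$. Thus every formulation of size at most $2^{n^2/C^D}$ has $\mathcal F(\Pi_\alpha)>n^2-1$ for some $\alpha$. Together with (11), this proves the theorem. $\square$

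## 8 A lower bound for branch and bound.

An enumerative algorithm adapts its constraints to the instance, so Theorem 1 does not apply to it. The same instances are nevertheless hard for it.

A *branch-and-bound proof* that $\Pi$ cannot be completed is a binary tree in which each internal node branches on $x_{ijk}=0$ versus $x_{ijk}=1$, for some variable. At each leaf, we take the assignment LP with the variables of $\Pi$ and the branching decisions fixed. This LP must be infeasible or have value less than $n^2$. The branching rule is arbitrary.

**Theorem 6.** There is an absolute constant $C$ such that, for all integers $D\ge1$ and $n\ge C^D$, some PLS $\Pi$ of order $n$ has $OPT(\Pi)\le n^2-n^{2-2/D}/C^D$, and every branch-and-bound proof that $\Pi$ cannot be completed has at least $2^{n^2/C^D}$ leaves.

**Proof.** Let $\Pi=\Pi_\alpha$ for any $\alpha$. Given $z\in\{\pm1\}^N$, put $y_i=(z_i,\dots,z_i)$, and extend $\Pi$ by the available triples of $\Lambda_y$. Let $\xi(z)$ be the incidence vector of this extension.

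Each $\xi_{ijk}$ is constant or is determined by the state of one gadget, so it depends on at most six variables. By the proof of Theorem 4(a), each line sum of $\xi$ is either identically 1, or is a 0-1 function of the variables of one equation that equals 1 whenever the equation holds. Note also that $\tilde E$ is nonnegative on every nonnegative function of at most $\delta N$ variables, since such a function is the square of a polynomial of degree at most $\delta N$.

Suppose that a proof has $s$ leaves, where $6\log_2s+6\le\delta N$. We walk down from the root, maintaining a 0-1 function $\chi$ with $\tilde E[\chi]>0$. Initially $\chi=1$. At a node that branches on $x_{ijk}$, choose a child with at most half of the node's leaves, and let $\psi(z)$ indicate that $\xi_{ijk}(z)$ agrees with this child. If $\tilde E[\chi\psi]>0$, move to this child and replace $\chi$ by $\chi\psi$. Otherwise, move to the other child and keep $\chi$.

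There are at most $\log_2s$ replacements, so $\chi$ always depends on at most $6\log_2s$ variables. At the leaf, set

$$x_{ijk}=\tilde E[\chi\,\xi_{ijk}]\,/\,\tilde E[\chi].$$

This vector is nonnegative and equals 1 on $\Pi$. It obeys the decisions at which $\chi$ was replaced. It also obeys the other decisions, because $\tilde E[\chi\psi]$ remains zero as $\chi$ decreases. Finally, $\tilde E$ vanishes on the indicator that a given equation is violated, so all line sums of $x$ equal 1.

The LP at this leaf thus has value $n^2$, a contradiction. Hence $\log_2s>\delta N/6-1$, and the theorem follows from (10) and (11). $\square$

## 9 Future work.

Our results concern additive error. They leave open the best constant ratio that the assignment LP achieves for the augmentation objective. It would also be interesting to extend Theorem 1 to arbitrary formulations in which the pre-assigned cells are imposed by fixing variables, and Theorem 6 to searches that add cutting planes or branch on general inequalities. Finally, we do not know whether the Exponential Time Hypothesis rules out algorithms for latin square completion with running time $2^{o(n^2)}$.
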